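\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ind}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Geometric stick-breaking has regret of optimal order in normal location mixtures for compactly supported densities of finite smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete priors are often chosen for the growth of the number $K_n$ of distinct values in a sample. We determine, up to constant factors, the effect of this choice in normal location mixtures with a common unknown bandwidth. The true density is assumed to be bounded, compactly supported and of positive but finite smoothness, and the hyperpriors satisfy mild conditions. At each such density, the logarithmic regret of the geometric stick-breaking mixture is within a constant factor of that of every species sampling mixture with the same base measure, even one whose weights and bandwidth are chosen knowing the truth. For one-parameter families of weights with prior growth ranging from $\log n$ to $n^\alpha$, we find the exact order of the regret. For a class of such densities of exact H\"older smoothness $\beta$ on $\R^d$, almost sure prior growth $(\log n)^b$, $b\ge1$, in these families gives a posterior error of exact order $\epsilon_n=\{(\log n)^b/n\}^{\beta/(2\beta+d)}$ and a posterior number of distinct values of exact order $n\epsilon_n^2$.
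\end{abstract}

\section{Introduction}\label{sec:intro}

A species sampling prior is the law of a random probability measure
\begin{equation}\label{eq:ssm}
 \tilde p=\sum_{j\ge1}w_j\delta_{x_j},
\end{equation}
whose weights are nonnegative and add up to one, and whose locations are independent draws from a base measure $H$, independent of the weights. One of its main uses is in the normal location mixture
\begin{equation}\label{eq:model}
 Y_i\mid X_i,\sigma\overset{\rm ind}{\sim}N_d(X_i,\sigma^2I),
 \qquad X_1,X_2,\ldots\mid\tilde p\overset{\rm iid}{\sim}\tilde p,
\end{equation}
with a prior on the bandwidth $\sigma$. The number $K_n$ of distinct values among $X_1,\ldots,X_n$ counts the occupied components. Its prior growth is governed by the small weights \citep{Kar67,GHP07}. It is of order $\log n$ for the Dirichlet process and $n^\alpha$ for the Pitman--Yor process \citep{Pit06}, and it can be slower than $\log n$ for hierarchical processes \citep{CLOP19}.

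The geometric stick-breaking process of \citet{FMW10} has weights $w_j=p(1-p)^{j-1}$, all determined by one random number $p$. \citet{DMP21} show that suitable priors on $p$ make $\E(K_n)$ grow like $(\log n)^{m+2}$, $m=0,1,\ldots$, and they also study the negative binomial extension of \citet{DMMP20}. They argue that modeling calls for tractable priors across the entire range of growth rates. This raises two questions about the fitted mixture. Is anything lost by tying all the weights to one parameter? And what does a faster prior growth do to the accuracy of the posterior and to the posterior number of components? The growth rates in question differ by powers of $\log n$, so the answers have to be accurate up to constant factors.

The published results that we know of do not settle these questions. Dirichlet mixtures of normals attain the minimax rate $n^{-\beta/(2\beta+d)}$ at $\beta$-H\"older densities up to powers of $\log n$ \citep{GV07,KRV10,STG13}. \citet{Scr14} studies upper bounds for Pitman--Yor and normalized inverse Gaussian mixtures. These proofs steer many random weights towards prescribed values, which cannot be done with one parameter. The geometric process is known to have full support \citep{BO14,GM23}. For the posterior of $K_n$, attention has centered on data from a finite mixture: \citet{MH14} prove inconsistency, and \citet{Asc26} obtains the order $\log n$ for Dirichlet mixtures with a large enough total mass.

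We answer both questions for true densities $f_0$ that are bounded, compactly supported and of positive but finite smoothness, in the sense of assumption (F) below. The base measure is fixed and has a positive continuous density, and the priors on $p$ and $\sigma$ satisfy the lower bounds \eqref{eq:hyper}. Performance is measured by the regret, the logarithm of the ratio of the true likelihood to the marginal likelihood. Let $\Delta(\sigma)$ be the smallest Kullback--Leibler divergence from $f_0$ to a normal mixture with bandwidth $\sigma$. Given a growth function $\kappa$, define $N_n$ and $M_n$ by
\begin{equation}\label{eq:balance}
 M_n=N_n\,\kappa(n/N_n)=n\,\Delta\big(N_n^{-1/d}\sqrt{\log n}\big).
\end{equation}
Theorem \ref{th:lower} shows that every species sampling mixture has regret at least of the order of $M_n$ computed with logarithmic $\kappa$. The law of its weights and bandwidth may depend on $n$ and on $f_0$. Theorem \ref{th:geom} shows that the geometric mixture attains this bound. Thus, at each such density, one scalar parameter does as well as the best possible choice of the whole weight sequence, up to a constant factor.

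Theorem \ref{th:growth} shows that $M_n$ is the exact order of the regret for one-parameter families with growth $\kappa$, as defined in Section \ref{sec:growth}. Under a regularity condition on $\Delta$, it is also the exact posterior order of $K_n$ (Theorem \ref{th:post}). For a class of densities of exact H\"older smoothness $\beta$, the posterior error has order
\[
 \big\{(\log n)^b/n\big\}^{\beta/(2\beta+d)}
 \qquad\text{or}\qquad
 n^{-\beta(1-\alpha)/\{2\beta+d(1-\alpha)\}}
\]
according as the almost sure prior growth is $(\log n)^b$, $b\ge1$, or $n^\alpha$ (Corollary \ref{cor:holder}). The priors of \citet{DMP21} raise the growth of $K_n$ only in the mean. They all have $b=1$ and regret of optimal order.

Several tools are borrowed. Bounding regret through prior mass follows \citet{Bar99}, and using small prior mass to obtain lower bounds follows \citet{Cas08}. We use the optimality condition for mixtures of \citet{Lin83} and \citet{Li99}, and a bracketing argument as in \citet{WS95}. Band-limited kernels were used to construct mixture approximations by \citet{Scr14}. Lemma \ref{lem:quad} is related to the existence theorems for quadratures with equal or prescribed weights of \citet{BRV13} and \citet{EEGGP21}; we prove the version we need directly. The main new ingredients are two estimates that use only the randomness of the locations. Lemma \ref{lem:anti} bounds the probability of a good fit from above for every weight sequence, and Proposition \ref{prop:mass} bounds it from below for slowly decreasing weights.
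\medskip

{\it Layout of the paper.}\quad Section \ref{sec:regret} contains the lower bound for all species sampling mixtures. Section \ref{sec:geom} proves the optimality of the geometric process. Section \ref{sec:growth} treats other growth rates and the posterior number of distinct values. Three auxiliary proofs are in the Appendix.
\medskip

{\it Notation.}\quad We write $\phi_\sigma$ for the $N_d(0,\sigma^2I)$ density, $f_{G,\sigma}=\phi_\sigma*G$, $\KL(f,g)=\int f\log(f/g)$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The Fourier transform is $\hat f(\omega)=\int\e^{i\omega\cdot y}f(y)\dd y$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$. In Section \ref{sec:regret} they do not depend on the law of $(w,\sigma)$ either. The relation $x\asymp y$ means $cy\le x\le Cy$, and $n$ is always sufficiently large.

\section{Species sampling mixtures and regret}\label{sec:regret}

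Fix a base measure $H$ with a positive continuous density on $\R^d$. A \emph{species sampling mixture} is the model \eqref{eq:ssm}--\eqref{eq:model} with an arbitrary joint law of $(w,\sigma)$, independent of the locations. We denote the prior by $\Pi$, the posterior by $\Pi(\cdot\mid Y)$, where $Y=(Y_1,\ldots,Y_n)$, and the joint law of all variables under the model by $\Pr$.

The data are in fact iid with density $f_0$. Their law and expectation are $P_0$ and $\E_0$, and ``with high probability'' means with $P_0$-probability tending to one. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(F)] The density $f_0$ is bounded and vanishes outside a ball $B=\{|y|\le r_0\}$. For some $\gamma\in(0,1]$ and $\Gamma<\infty$, all $z\in\R^d$ and all large $r$,
\[
 \|f_0(\cdot+z)-f_0\|_1\le C|z|^\gamma,
 \qquad \sup_{|\omega|\ge r}|\hat f_0(\omega)|\ge r^{-\Gamma}.
\]
\end{itemize}
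The two inequalities say that the smoothness is positive and finite. No relation between $\gamma$ and $\Gamma$ is required.

With $L_n=\prod_{i\le n}(f_{\tilde p,\sigma}/f_0)(Y_i)$, the regret is
\[
 R_n=-\log\int L_n\,\dd\Pi .
\]
The difference between the regrets of two priors is their log Bayes factor. By the chain rule, $\E_0R_n=\sum_{i=0}^{n-1}\E_0\KL(f_0,\bar f_i)$, where $\bar f_i$ is the predictive density after $i$ observations. For any event $A$ concerning the parameters and latent variables, and any set $E$ of samples, Bayes' formula gives
\begin{equation}\label{eq:bayes}
 \E_0\big[\Ind_E(Y)\,\e^{-R_n}\,\Pi(A\mid Y)\big]\le\Pr(A,\ Y\in E).
\end{equation}

Put $\Delta(s)=\inf_G\KL(f_0,f_{G,s})$, the infimum being over all probability measures on $\R^d$. The following properties are proved in the Appendix.

\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(i)] The function $\Delta$ is positive, continuous and nondecreasing, and $s^C\le\Delta(s)\le s^c$ for small $s$.
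\item[(ii)] The infimum is attained at a measure $G_s^*$ on $B$ that gives mass at most $Cs^d$ to every ball of radius $s$.
\item[(iii)] Let $f_s^*=f_{G_s^*,s}$ and $Z_n(s)=\sum_{i\le n}\log(f_0/f_s^*)(Y_i)$. For $s\le1$, the variable $Z_n(s)$ has mean $n\Delta(s)$ and variance at most $C\{1+n\Delta(s)\log n\}$.
\item[(iv)] If $s\le1$ depends on $n$ and $n\Delta(s)/\log n\to\infty$, then for every sequence of priors $\int_{\{\sigma\ge s\}}L_n\dd\Pi\le\e^{-n\Delta(s)/4}$ with high probability.
\end{enumerate}
\end{lemma}

A \emph{growth function} is a nondecreasing $\kappa:[1,\infty)\to[1,\infty)$ such that $\kappa(t)\ge c\log t$ and $\kappa(t)/t^\alpha$ is nonincreasing for some $\alpha\in(0,1)$. For real $N\in[1,n]$ set
\[
 s(N)=N^{-1/d}\sqrt{\log n},\qquad V(N)=N\kappa(n/N).
\]
For $\lambda\ge1$ and $\lambda N\le n$ we have
\begin{equation}\label{eq:V}
 \lambda^{1-\alpha}V(N)\le V(\lambda N)\le\lambda V(N).
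\end{equation}
In particular $V$ is continuous and increasing. By Lemma \ref{lem:proj}(i), for a small fixed $\varepsilon>0$ the increasing function $V(N)-n\Delta(s(N))$ is negative at $n^\varepsilon$ and positive at $n^{1-\varepsilon}$. Hence \eqref{eq:balance} has a unique solution, and for some $a\in(0,1/4)$,
\begin{equation}\label{eq:range}
 n^{2a}\le N_n\le M_n\le n^{1-2a},\qquad N_n\log n\le CM_n .
\end{equation}
We put $s_n=s(N_n)$. When $\kappa(t)=2+\log t$ we write $N_n^\circ$ and $M_n^\circ$, so that $M_n^\circ\asymp N_n^\circ\log n$.

Lemma \ref{lem:proj}(iv) deals with large bandwidths. If the bandwidth is small, a good fit forces the low frequencies of $\tilde p$ itself to match those of $P_0$. For a finite signed measure $\mu$, let $\|\mu\|_\Omega$ be the supremum of $|\int\psi\,\dd\mu|$ over real Schwartz functions with $|\psi|\le1$ and with $\hat\psi$ supported in $\{|\omega|\le\Omega\}$. The next lemma shows that no choice of weights makes such a match likely.

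\begin{lemma}\label{lem:anti}
There are constants $c,C,C_1$ such that, for $\Omega\ge C$, $0<\eta\le c$ and every weight sequence $w$,
\[
 \Pi\big(\|\tilde p-P_0\|_\Omega\le\eta\mid w\big)\le\eta^{c\,\Omega^d}.
\]
This probability is zero if the weights exceeding $C_1\Omega^{-d}$ have total mass at least $1/2$.
\end{lemma}

\begin{proof}
Call the event $\mathcal A$. Take an even Schwartz probability density $\vartheta$ with $\vartheta(0)>0$ and with $\hat\vartheta$ supported in the unit ball. Put $\vartheta_\Omega=\Omega^d\vartheta(\Omega\,\cdot)$ and $\Theta(z)=z\vartheta(z)/\vartheta(0)$. Fix $r>0$ so small that $\vartheta\ge\vartheta(0)/2$ and $\|\nabla\Theta-I\|\le1/4$ on $\{|z|\le r\sqrt d\}$. Partition $\R^d$ into cubes of side $r/\Omega$.

On $\mathcal A$ we have $\|\vartheta_\Omega*(\tilde p-P_0)\|_1\le\eta$. Throughout a cube $Q$,
\[
 \vartheta_\Omega*\tilde p\ge\tfrac12\vartheta(0)\Omega^d\tilde p(Q),
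 \qquad \vartheta_\Omega*f_0\le\|f_0\|_\infty .
\]
Call $Q$ crowded if $\tilde p(Q)>C_1\Omega^{-d}$, where $C_1=4\|f_0\|_\infty/\vartheta(0)$. Integrating over the crowded cubes shows that on $\mathcal A$ their total mass is at most $C\eta$. This proves the second assertion. Next let $B'=\{|y|\le r_0+2\}$. Integrating over $\{|y|>r_0+1\}$ shows that on $\mathcal A$
\begin{equation}\label{eq:outside}
 \tilde p(\R^d\setminus B')\le\eta+C/\Omega .
\end{equation}

Call an atom light if its weight is below $\eta^{1/2}\Omega^{-d}$, and heavy otherwise. Suppose first that the light atoms have mass at least $1/2$. Their contribution to the left side of \eqref{eq:outside} has mean at least $H(\R^d\setminus B')/2>0$, and their squared weights add up to at most $\eta^{1/2}\Omega^{-d}$. Hoeffding's inequality gives $\Pi(\mathcal A\mid w)\le\exp(-c\eta^{-1/2}\Omega^d)$, which suffices.

Suppose now that the heavy atoms have mass at least $1/2$. On $\mathcal A$, those lying in $B'$ and outside the crowded cubes have mass at least $1/4$. So at least $\Omega^d/(4C_1)$ cubes meet $B'$ and contain a heavy atom. Condition on the cube occupied by each atom. We may assume that this count is reached, since otherwise $\mathcal A$ is impossible.

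For a large constant $A$, select $k\asymp\Omega^d$ of these cubes, with centers $z_i$ at mutual distance at least $A/\Omega$. Select one heavy atom in each, and condition further on the locations of all other atoms. The selected atoms, relabeled $1,\ldots,k$, are now independent, and each has density at most $C\Omega^d$ on its cube.

Let $(x_i)$ and $(x_i')$ be two configurations of them that belong to $\mathcal A$. Let $\theta_i$ be a unit vector in the direction of $x_i-x_i'$, and set
\[
 \psi(y)=\sum_{i\le k}\theta_i\cdot\Theta\big(\Omega(y-z_i)\big).
\]
Then $\hat\psi$ is supported in $\{|\omega|\le\Omega\}$ and $|\psi|\le C$. If $A$ is large enough, the rapid decay of $\nabla\Theta$ gives $|\Omega^{-1}\nabla\psi-\theta_i|\le1/2$ on the $i$th cube. Therefore
\[
 \frac\Omega2\sum_{i\le k}w_i|x_i-x_i'|
 \le\sum_{i\le k}w_i\{\psi(x_i)-\psi(x_i')\}\le C\eta .
\]
As the atoms are heavy, $\sum_i\Omega|x_i-x_i'|\le C\eta^{1/2}k$. Fix $(x_i')$. On $\mathcal A$, at least half of the $x_i$ lie within $2C\eta^{1/2}/\Omega$ of the corresponding $x_i'$. The conditional probability of this is at most $2^k(C\eta^{d/2})^{k/2}\le\eta^{ck}$.
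\end{proof}

A testing argument, given in the Appendix, turns this into a statement about the data.

\begin{lemma}\label{lem:test}
Fix $a\in(0,1/2)$. There are constants $c,C_2$ with the following property. For every sequence $N\in[n^a,n^{1-a}]$ there are sets $E_n\subset B^n$ with $P_0(Y\in E_n)\to1$ such that, for every $w$ and every $\sigma\le s(N)$,
\[
 \Pr(Y\in E_n\mid w,\sigma)\le\e^{-n^{1-a}}+\e^{-cN\log n}.
\]
The second term can be omitted if the weights exceeding $C_2/N$ have total mass at least $1/2$.
\end{lemma}

\begin{theorem}\label{th:lower}
Let $f_0$ satisfy {\rm(F)}. There is $c>0$, depending only on $f_0$ and $H$, such that every sequence of species sampling mixtures with base measure $H$ satisfies
\[
 P_0(R_n\ge cM_n^\circ)\to1,\qquad \E_0R_n\ge cM_n^\circ\quad\text{for large }n.
\]
The law of $(w,\sigma)$ may depend on $n$ and on $f_0$.
\end{theorem}

\begin{proof}
Let $s=s(N_n^\circ)$. By Lemma \ref{lem:proj}(iv), $\int_{\{\sigma\ge s\}}L_n\dd\Pi\le\e^{-M_n^\circ/4}$ with high probability. By \eqref{eq:bayes}, \eqref{eq:range} and Lemma \ref{lem:test},
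\[
 \E_0\Big[\Ind_{E_n}(Y)\int_{\{\sigma<s\}}L_n\dd\Pi\Big]\le2\e^{-cM_n^\circ}.
\]
Markov's inequality gives the first assertion. The second follows, with a smaller $c$, because the negative part of $R_n$ has mean at most $\E_0\e^{-R_n}\le1$.
\end{proof}

\section{Geometric stick-breaking mixtures}\label{sec:geom}

Write $T_j=\sum_{i\ge j}w_i$ for the length of stick left before the $j$th break. Geometric weights satisfy $w_j=pT_j$. With $p\asymp1/N$, about $N\log n$ atoms are large enough to affect the likelihood. Prescribing all their locations to polynomial accuracy would cost $N(\log n)^2$ in log prior mass, which is too much to match Theorem \ref{th:lower}.

We therefore proceed in two steps. First we distribute the atoms among about $N$ cells, at a bounded cost per atom. Then we correct the remaining error with one translation per cell.

\begin{lemma}\label{lem:cover}
Let $q\ge1$ be an integer, $A\ge1$ and $\delta\in(0,1)$. Let $c_1,\ldots,c_q\in[0,A/q]$ add up to one. Suppose that $w$ is nonincreasing and that $w_j\le T_j/(4q)$ for all $j$. Let $J\ge\#\{j:T_j>\delta/(8A)\}$. If the weights $w_1,\ldots,w_J$ are thrown independently and uniformly into $q$ boxes, then with probability at least $\e^{-9AJ}$ every box $i$ receives mass at least $c_i-\delta/q$.
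\end{lemma}

\begin{proof}
Throw the weights in order, and let $r_i$ be $c_i$ minus the mass received so far by box $i$. Just before the $j$th throw, $\sum_ir_i=T_j$. Put $h_k=2^{-k}A/q$ and $t_k=2^{-k-2}$.

We describe a favorable event in stages, one for each $k\ge0$ with $h_k>\delta/q$. Stage $k$ starts with all $r_i\le h_k$ and consists of rounds. In a round, let $I=\{i:r_i>h_{k+1}\}$, and require the next $|I|$ weights to fall one in each box of $I$, in any order. This has conditional probability
\[
 |I|!\,q^{-|I|}\ge\e^{-q}.
\]
The stage ends when $I$ is empty. After the last stage all $r_i\le\delta/q$, and further throws preserve this. It remains to count the rounds.

A weight used in stage $k$ has $T_j\le qh_k$, so $w_j\le h_{k+1}/2$. Hence, throughout that stage,
\[
 r_i\ge\min(c_i,h_{k+1}/2)\ge t_kc_i .
\]
Summing over $i$ shows that each weight used in the stage has $T_j>t_k$. Since $t_k/2>\delta/(8A)$, only the first $J$ weights are used.

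Let $n_k$ be the number of indices with $t_k/2<T_j\le t_k$. Because $T_{j+1}\ge3T_j/4$, these indices carry mass at least $t_k/4$. Each carries at most $t_k/(4q)$, so $n_k\ge q$. The weights used in stage $k$ come earlier, so by monotonicity each is at least $t_k/(4n_k)$. The stage thus has at most
\[
 1+\frac{4n_kh_{k+1}}{t_k}=1+\frac{8An_k}{q}\le\frac{9An_k}{q}
\]
rounds. As $\sum_kn_k\le J$, there are at most $9AJ/q$ rounds in all.
\end{proof}

Let $\TT$ be the torus obtained from the cube $[-r_0-1,r_0+1)^d$. Let $\mathcal T_\Omega$ be the space of real trigonometric polynomials on $\TT$ with frequencies $|\omega|\le\Omega$. Fix an even real Schwartz function $\chi$ with $\hat\chi=1$ on $\{|\omega|\le1\}$ and $\hat\chi=0$ on $\{|\omega|\ge2\}$, and put $\chi_\Omega=\Omega^d\chi(\Omega\,\cdot)$.

\begin{lemma}\label{lem:quad}
There are constants $c,C_0$, depending only on $d$, with the following property. Let $\rho\in\mathcal T_\Omega$ be positive, with $|\nabla\rho|\le\Omega\rho$. Partition $\TT$ into congruent cubes $Q$ of diameter $\ell\le c/\Omega$, and put $a_Q=\int_Q\rho$. For any probability measures $\mu_Q$ on the cubes $Q$ there are vectors $u_Q$, with $|u_Q|\le2C_0\ell$, such that
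\[
 \sum_Qa_Q\int P(x+u_Q)\,\mu_Q(\dd x)=\int_\TT P\rho
 \qquad\text{for all }P\in\mathcal T_\Omega .
\]
\end{lemma}

\begin{proof}
Write $F^\#(y)=\sup_{|z|\le1/\Omega}|F(y+z)|$. For $F\in\mathcal T_{2\Omega}$, the identity $F=\chi_{2\Omega}*F$ gives
\[
 \int_\TT F^\#\le C\int_\TT|F|,\qquad
 \int_\TT(\nabla F)^\#\le C\Omega\int_\TT|F|.
\]
Apply this to the components of $\rho\nabla P$. The function $\rho$ changes by at most a factor $\e$ over distance $1/\Omega$, and $\rho\nabla^2P=\nabla(\rho\nabla P)-\nabla\rho\otimes\nabla P$. With $|P|_\rho=\int_\TT|\nabla P|\rho$ we obtain, for some $C_0\ge1$,
\begin{equation}\label{eq:bernstein}
 \int_\TT(\nabla P)^\#\rho\le C_0|P|_\rho,\qquad
 \int_\TT(\nabla^2P)^\#\rho\le C_0\Omega|P|_\rho .
\end{equation}

Let $\mathcal L_u(P)$ be the right side minus the left side of the desired identity. The first bound in \eqref{eq:bernstein} gives $|\mathcal L_0(P)|\le C_0\ell|P|_\rho$.

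Suppose that $|\mathcal L_u(P)|\le\lambda|P|_\rho$ for all $P$, and that $\max_Q|u_Q|+2\lambda\le2C_0\ell$. By the Hahn--Banach theorem in $L^1(\rho;\R^d)$ there is a vector field $v$ with $|v|\le\lambda$ and $\mathcal L_u(P)=\int(v\cdot\nabla P)\rho$. Put $v_Q=a_Q^{-1}\int_Qv\rho$ and $u'_Q=u_Q+v_Q$. Then
\[
 \mathcal L_{u'}(P)=\sum_Q\int_Q\!\int\!\!\int_0^1
 v(y)\cdot\{\nabla P(y)-\nabla P(x+u_Q+tv_Q)\}\,\dd t\,\mu_Q(\dd x)\,\rho(y)\dd y .
\]
The two arguments of $\nabla P$ are at distance at most $3C_0\ell$. If $c=1/(6C_0^2)$, the second bound in \eqref{eq:bernstein} gives
\[
 |\mathcal L_{u'}(P)|\le3C_0^2\ell\Omega\lambda|P|_\rho\le\tfrac12\lambda|P|_\rho .
\]
So $(u',\lambda/2)$ satisfies the same two conditions as $(u,\lambda)$. Starting from $(0,C_0\ell)$, the iteration converges to the required vectors.
\end{proof}

\begin{proposition}\label{prop:mass}
Fix $a\in(0,1/2)$. There are constants $c_0\in(0,1)$ and $C$ with the following property. Let $N\in[n^a,n^{1-a}]$, $s=s(N)$, $\sigma\in[s/4,s/2]$ and $\delta\in[N/n,1/4]$. Let $w$ be nonincreasing with $w_j\le c_0T_j/N$ for all $j$, and put $J=\#\{j:T_j>c_0\delta\}$. Then the event
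\[
 \mathcal G=\{f_{\tilde p,\sigma}\ge(1-2\delta)f_s^*\ \text{on }B\}
\]
satisfies $\Pi(\mathcal G\mid w,\sigma)\ge\exp(-CJ-CN\log n)$.
\end{proposition}

\begin{proof}
We first construct the density $\rho$ of Lemma \ref{lem:quad}. Let $\tau=(s^2-\sigma^2)^{1/2}\in[s/2,s]$, and let $F$ be the periodization of $f_{G_s^*,\tau}$. By Lemma \ref{lem:proj}(ii), $F\le C$. Use $|\nabla\phi_\tau(z)|=|z|\tau^{-2}\phi_\tau(z)$ and split at $|z|=Cs\sqrt{\log n}$ to get
\[
 |\nabla F|\le CN^{1/d}F+n^{-3}.
\]
Take $\Omega=CN^{1/d}$ with $C$ large. Since $s\Omega=C\sqrt{\log n}$, the frequencies of $\TT$ satisfy
\begin{equation}\label{eq:trunc}
 \sum_{|\omega|>\Omega}(1+|\omega|)\,\e^{-s^2|\omega|^2/32}\le n^{-3}.
\end{equation}
Let $F_\Omega$ be the Fourier projection of $F$ on $\mathcal T_\Omega$, and put $\rho=(1-2\delta)(F_\Omega+1/n)$. Then
\[
 0<\rho\le C,\qquad|\nabla\rho|\le\Omega\rho,\qquad\int_\TT\rho\le1-\delta .
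\]
Moreover $\phi_\sigma*F$ is the periodization of $f_s^*$, so
\begin{equation}\label{eq:floor}
 \phi_\sigma*\rho\ge(1-2\delta)f_s^*+1/(3n).
\end{equation}
Partition $\TT$ into $q\asymp N$ cubes as in Lemma \ref{lem:quad}.

Let $U$ be the uniform distribution on $\TT^J$. The numbers $c_Q=a_Q+(1-\int\rho)/q$ add up to one and are at most $A/q$ for a constant $A$. If $c_0$ is small, Lemma \ref{lem:cover} shows that the set
\[
 \mathcal C=\Big\{x\in\TT^J:\ \sum_{j\le J}w_j\Ind(x_j\in Q)\ge a_Q\text{ for all }Q\Big\}
\]
has $U(\mathcal C)\ge\e^{-9AJ}$.

For $u=(u_Q)$, let $S_u$ translate each point of $Q$ by $u_Q$ on $\TT$, and let it act coordinatewise on $\TT^J$. Let $\mathcal G'$ be the set of $x\in\TT^J$ for which
\[
 \sum_{j\le J}w_j\phi_\sigma(y-x_j)\ge(1-2\delta)f_s^*(y)\qquad\text{for all }y\in B,
\]
where points of $\TT$ are represented in $[-r_0-1,r_0+1)^d$.

Fix $x\in\mathcal C$. Let $\mu_Q$ be the normalized restriction of $\sum_{j\le J}w_j\delta_{x_j}$ to $Q$, and let $u(x)$ be given by Lemma \ref{lem:quad}. After the translations $u(x)$, the atoms dominate a measure with the same Fourier coefficients as $\rho$ for $|\omega|\le\Omega$. By \eqref{eq:trunc}, the periodic convolution of that measure with $\phi_\sigma$ equals $\phi_\sigma*\rho+O(n^{-3})$. Changing each $u_Q$ by at most $n^{-5}$ adds an error $O(\sigma^{-d-1}n^{-5})=O(n^{-3})$. On $B$, periodic and ordinary convolution also differ by $O(n^{-3})$, because $\sigma\le n^{-c}$. Hence, by \eqref{eq:floor},
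\[
 S_ux\in\mathcal G'\quad\text{whenever}\quad\max_Q|u_Q-u_Q(x)|\le n^{-5}.
\]

Now draw the $u_Q$ independently and uniformly from the ball of radius $3C_0\ell$. For each $x\in\mathcal C$, the event $S_ux\in\mathcal G'$ has probability at least $n^{-5dq}$. On the other hand, for each $u$ the map $S_u$ on $\TT$ is a piecewise translation under which every point has at most $C$ preimages. So $U(S_u^{-1}\mathcal G')\le C^JU(\mathcal G')$. By Fubini's theorem,
\[
 C^JU(\mathcal G')\ge n^{-5dq}\,U(\mathcal C).
\]
Finally, the density of $H$ is bounded below on the cube, and the atoms with $j>J$ can only increase $f_{\tilde p,\sigma}$. Thus $\Pi(\mathcal G\mid w,\sigma)\ge c^JU(\mathcal G')$.
\end{proof}

Restricting the marginal likelihood to $\mathcal G$ gives
\begin{equation}\label{eq:evidence}
 R_n\le-\log\Pi(\mathcal G)+4n\delta+Z_n(s).
\end{equation}
From now on $p$ and $\sigma$ are independent, with fixed priors such that, for small $v>0$,
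\begin{equation}\label{eq:hyper}
 \Pi(v\le p\le2v)\ge\e^{-C/v},\qquad
 \Pi(v\le\sigma\le2v)\ge\e^{-C/v^d}.
\end{equation}
The first condition holds for all beta priors and for the densities $(-\log p)^m/m!$ of \citet{DMP21}. The second holds for gamma, lognormal and inverse gamma priors on $\sigma$, and for inverse gamma priors on $\sigma^2$ if $d\ge2$.

\begin{theorem}\label{th:geom}
Let $f_0$ satisfy {\rm(F)}, let $w_j=p(1-p)^{j-1}$, and assume \eqref{eq:hyper}. Then $\E_0R_n\asymp M_n^\circ$, and $R_n\asymp M_n^\circ$ with high probability. Consequently, for all large $n$,
\[
 \E_0R_n\le C\inf\E_0R_n',
\]
where the infimum is over the regrets $R_n'$ of all species sampling mixtures with base measure $H$. The constant depends on $f_0$, $H$ and the priors on $p$ and $\sigma$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:mass} with $N=N_n^\circ$, $\delta=N/n$ and $p\in[c_0/(2N),c_0/N]$. Then $J\le1+p^{-1}\log(n/c_0)\le CN\log n$. Since $s^{-d}\le N$, condition \eqref{eq:hyper} gives $-\log\Pi(\mathcal G)\le CN\log n\le CM_n^\circ$. By Lemma \ref{lem:proj}(iii), $Z_n(s)$ has mean $M_n^\circ$ and is at most $2M_n^\circ$ with high probability. The upper bounds follow from \eqref{eq:evidence}. Theorem \ref{th:lower} gives the lower bounds. Applied to a sequence of nearly minimizing priors, it also gives the last assertion.
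\end{proof}

\begin{remark}
The competitors in Theorem \ref{th:geom} include Dirichlet, Pitman--Yor and other Gibbs-type mixtures, homogeneous normalized random measures, and finite mixtures with iid locations and any prior on the weights and the number of components. We do not claim that the geometric process is the only prior of optimal order. Nor do we claim optimality outside (F), for instance when $f_0$ is itself a finite normal mixture.
\end{remark}

\section{Extension to faster growth rates}\label{sec:growth}

Given the weights, the Poissonized mean number of distinct values is $\Phi(t)=\sum_j(1-\e^{-tw_j})$, and $K_n/\Phi(n)\to1$ almost surely under the prior \citep{Kar67,GHP07}. For nonincreasing weights,
\begin{equation}\label{eq:Phi}
 \Phi(t)\le\sum_j\min(1,tw_j)=\min_{J\ge0}\,(J+tT_{J+1})\le2\Phi(t).
\end{equation}
Consider a family $w(p)$, $p\in(0,1)$, of nonincreasing weight sequences, with corresponding functions $\Phi_p$. We say that it \emph{has growth $\kappa$} if, uniformly in $p$,
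\begin{itemize}
\item[(W1)] $w_j(p)\le Cp\,T_j(p)$ for all $j$;
\item[(W2)] for $t\ge1/p$ we have $\Phi_p(t)\le Cp^{-1}\kappa(pt)$, and also $\Phi_p(t)\ge cp^{-1}\kappa(pt)$ if $p\le1/2$.
\end{itemize}

\begin{example}\label{ex:nb}
By \eqref{eq:Phi}, the geometric family has growth $2+\log t$. The same is true of its negative binomial extension with parameter $k\ge2$,
\[
 w_j(p)=\sum_{r\ge j}\frac1r\binom{r+k-2}{r-1}p^k(1-p)^{r-1}.
\]
Indeed, consecutive summands have ratio $(1-p)(r+k-1)/(r+1)\ge1-p$. So $w_{j+1}\ge(1-p)w_j$, which gives $w_j\le pT_j$ and $T_{j+1}\ge(1-p)^j$. Also $T_{j+1}$ is at most the probability that a negative binomial variable is at least $j$. Its generating function at $1+p/2$ is at most $2^k$, so $T_{j+1}\le2^k(1+p/2)^{-j}$. Now (W2) follows from \eqref{eq:Phi}.
\end{example}

\begin{example}\label{ex:range}
Let $T_{j+1}(p)=g(pj)$, $j\ge0$, where
\[
 g(x)=\exp\{1-(1+x)^{1/b}\},\ b\ge1,
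 \qquad\text{or}\qquad
 g(x)=(1+x)^{1-1/\alpha},\ 0<\alpha<1.
\]
Both functions are convex with bounded logarithmic derivative, so the weights are nonincreasing and (W1) holds. By \eqref{eq:Phi}, $p\Phi_p(t)\asymp\min_{x\ge0}\{x+pt\,g(x)\}$ for $pt\ge1$. Hence the growth is $(2b+\log t)^b$ in the first case and $t^\alpha$ in the second. With $b=m+2$, the first family realizes almost surely the rates that \citet{DMP21} obtain in the mean.
\end{example}

\begin{theorem}\label{th:growth}
Let $f_0$ satisfy {\rm(F)}, let the family $w(p)$ have growth $\kappa$, and assume \eqref{eq:hyper}. With $M_n$ given by \eqref{eq:balance}, we have $\E_0R_n\asymp M_n$, and $R_n\asymp M_n$ with high probability.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition \ref{prop:mass} with $N=N_n$, $\delta=M_n/n$ and $p\in[c/N_n,2c/N_n]$. For small $c$ its hypothesis holds by (W1). For $\lambda\ge1$, (W2) gives $\Phi_p(\lambda n)\le C\lambda^\alpha M_n$. By \eqref{eq:Phi} there is $J'\le C\lambda^\alpha M_n$ with $T_{J'+1}\le C\lambda^{\alpha-1}\delta$. For a large fixed $\lambda$ this is at most $c_0\delta$, so $J\le CM_n$. Now \eqref{eq:range} and \eqref{eq:hyper} give $-\log\Pi(\mathcal G)\le CM_n$. We conclude from \eqref{eq:evidence} as in Theorem \ref{th:geom}.

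For the lower bound, let $\mathbb H$ be the half-space $\{y_1>r_0\}$ and put $h=H(\mathbb H)/2>0$. An atom in $\mathbb H$ sends at least half of its kernel mass outside $B$. Hence
\begin{align*}
 \Pr(Y\in B^n\mid w,\sigma)&\le\E\big[\e^{-n\tilde p(\mathbb H)/2}\mid w\big]
 =\prod_j\big\{1-2h(1-\e^{-nw_j/2})\big\}\\
 &\le\e^{-2h\Phi(n/2)}\le\e^{-h\Phi(n)}.
\end{align*}
Let $2\le N\le n$. If $1/n\le p\le1/N$, then $\Phi_p(n)\ge cV(1/p)\ge cV(N)$ by (W2). If $p<1/n$, all weights are at most $C/n$, so $\Phi_p(n)\ge cn\ge c'V(N)$. Therefore
\begin{equation}\label{eq:smallp}
 \Pr(p\le1/N,\ Y\in B^n)\le\e^{-cV(N)}.
\end{equation}

By \eqref{eq:Phi} and (W2) with $t=\lambda/p$, the weights not exceeding $p/\lambda$ have mass at most $C\lambda^{\alpha-1}$. So at least half of the mass lies in weights exceeding $cp$. For $N\in[n^a,n^{1-a}]$, Lemma \ref{lem:test} thus provides a constant $C_3\ge1$ such that
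\begin{equation}\label{eq:largep}
 \Pr\big(\sigma\le s(N),\ p>C_3/N,\ Y\in E_n\big)\le\e^{-n^{1-a}}.
\end{equation}
Combining this with \eqref{eq:smallp} and \eqref{eq:V} yields
\begin{equation}\label{eq:smallsigma}
 \Pr\big(\sigma\le s(N),\ Y\in E_n\big)\le\e^{-n^{1-a}}+\e^{-cV(N)}.
\end{equation}
Take $N=N_n$ and finish as in Theorem \ref{th:lower}.
\end{proof}

These estimates also locate the posterior. For two-sided statements we need the approximation error to grow with the bandwidth, in the sense that
\begin{equation}\label{eq:regular}
 \lim_{\lambda\to\infty}\ \liminf_{s\to0}\ \frac{\Delta(\lambda s)}{\Delta(s)}=\infty .
\end{equation}

\begin{theorem}\label{th:post}
Under the assumptions of Theorem \ref{th:growth} there are constants $c,C$ such that the posterior probability of
\[
 d_H^2(f_0,f_{\tilde p,\sigma})\le CM_n/n,\qquad K_n\le CM_n,\qquad
 \sigma\ge cs_n,\qquad p\ge c/N_n
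\]
tends to one in $P_0$-probability. If \eqref{eq:regular} holds, so does the posterior probability of
\[
 K_n\ge cM_n,\qquad\sigma\le Cs_n,\qquad p\le C/N_n .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:growth}, $R_n\le C_*M_n$ with high probability for some $C_*$. Call an event negligible if its posterior probability tends to zero in $P_0$-probability. By \eqref{eq:bayes}, an event $A$ is negligible if $\Pr(A,Y\in E_n)=O(\e^{-2C_*M_n})$ for some sets with $P_0(Y\in E_n)\to1$. Below, $\lambda$ is a large constant chosen separately in each step.

By \eqref{eq:V} and \eqref{eq:range}, the bounds \eqref{eq:smallp} and \eqref{eq:smallsigma} with $N=\lambda N_n$ show that $\{p\le1/(\lambda N_n)\}$ and $\{\sigma\le s'\}$ are negligible, where $s'=s(\lambda N_n)\asymp s_n$.

Given $\sigma$ and the indices of the atoms drawn, the first observations from the different atoms are independent with density $f_{H,\sigma}$. Each lies outside $B$ with probability at least $h$. So $\Pr(K_n>\lambda M_n,Y\in B^n)\le(1-h)^{\lambda M_n}$, and $\{K_n>\lambda M_n\}$ is negligible.

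Next consider the Hellinger distance. Every mixture $f$ with bandwidth at least $s'$ has the form $f_{G,s'}$. Discard the mass of $G$ outside the cube defining $\TT$, periodize, and truncate the Fourier series as in \eqref{eq:trunc}. This changes $f$ on $B$ by $O(n^{-3})$ and leaves $O(N_n)$ bounded coefficients. Rounding them gives a set of at most $\e^{CN_n\log n}\le\e^{CM_n}$ functions, such that each $f$ satisfies $f\le g\le f+n^{-2}$ on $B$ for some $g$ in the set. If $d_H^2(f_0,f)>\lambda M_n/n$, then $\int\sqrt{gf_0}\le1-\lambda M_n/(2n)+C/n$. Markov's inequality for the square root of the product gives
\[
 P_0\Big(\prod_{i\le n}(g/f_0)(Y_i)>\e^{-\lambda M_n/2}\Big)\le C\e^{-\lambda M_n/4}.
\]
By a union bound, with high probability $L_n\le\e^{-\lambda M_n/2}$ for all such $f$. This completes the first part.

Assume now \eqref{eq:regular}. Then $n\Delta(\lambda s_n)\ge8C_*M_n$, so $\{\sigma\ge\lambda s_n\}$ is negligible by Lemma \ref{lem:proj}(iv). Applying \eqref{eq:largep} with $N=\lambda^{-d}N_n$ shows that $\{p>C/N_n\}$ is negligible for some $C$.

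It remains to bound $K_n$ from below when $p\asymp1/N_n$. By (W2), $\Phi_p(n/\lambda)\ge c_1\lambda^{-\alpha}M_n$, with $c_1$ independent of $\lambda$. Put $k=\lfloor c_1\lambda^{-\alpha}M_n/2\rfloor$. Then \eqref{eq:Phi} gives
\[
 nT_{k+1}\ge\lambda\{\Phi_p(n/\lambda)-k\}\ge c_1\lambda^{1-\alpha}M_n/2 .
\]
As long as at most $k$ distinct values have appeared, the next draw is new with probability at least $T_{k+1}$. Hence
\[
 \Pr(K_n\le k\mid p)\le\Pr\{\mathrm{Bin}(n,T_{k+1})\le k\}
 \le\e^{k-nT_{k+1}/2}\le\e^{-2C_*M_n}
\]
for $\lambda$ large, and $\{K_n\le k\}$ is negligible.
\end{proof}

To obtain explicit rates it suffices to evaluate $\Delta$. Let $\beta>0$ be a noninteger, and let $C^\beta$ be the usual space of bounded H\"older functions on $\R^d$. Consider densities
\begin{equation}\label{eq:holder}
 f_0=v^mu,\qquad 0\le v\in C_c^\infty(\R^d),\quad u\in C^\beta,\quad\inf u>0,
\end{equation}
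with an integer $m\ge4\lceil\beta\rceil$. The factor $v^m$ makes $f_0$ vanish smoothly at the edge of its support. We say that the smoothness is \emph{exactly} $\beta$ if, in addition,
\begin{equation}\label{eq:exact}
 \sup_{|\omega|\ge r}|\hat f_0(\omega)|\ge cr^{-\beta}\quad\text{for all large }r.
\end{equation}
For instance, take $u(y)$ proportional to $C+\sum_{l\ge1}2^{-l\beta}\cos(2^ly_1)$. The Fourier transform of $v^m$ decays rapidly, so $|\hat f_0(2^l,0,\ldots,0)|\asymp2^{-l\beta}$. The following proposition is proved in the Appendix.

\begin{proposition}\label{prop:approx}
Put $e(\sigma)=\{\sigma/\sqrt{\log(1/\sigma)}\}^\beta$. Under \eqref{eq:holder}, $\Delta(\sigma)\le Ce(\sigma)^2$ for small $\sigma$. If also \eqref{eq:exact} holds, then $\inf_G\|f_{G,\sigma}-f_0\|_1\ge ce(\sigma)$ and $\Delta(\sigma)\asymp e(\sigma)^2$.
\end{proposition}

\begin{corollary}\label{cor:holder}
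Let $f_0$ satisfy \eqref{eq:holder} and \eqref{eq:exact}, let $w(p)$ have growth $\kappa$, and assume \eqref{eq:hyper}. Put
\[
 \epsilon_n=
 \begin{cases}
 \{(\log n)^b/n\}^{\beta/(2\beta+d)}&\text{if }\kappa(t)=(2b+\log t)^b,\ b\ge1,\\[2pt]
 n^{-\beta(1-\alpha)/\{2\beta+d(1-\alpha)\}}&\text{if }\kappa(t)=t^\alpha,\ 0<\alpha<1.
 \end{cases}
\]
Then $\E_0R_n\asymp n\epsilon_n^2$, and the posterior probability of
\[
 c\epsilon_n\le\|f_{\tilde p,\sigma}-f_0\|_1\le2d_H(f_0,f_{\tilde p,\sigma})\le C\epsilon_n,
 \qquad cn\epsilon_n^2\le K_n\le Cn\epsilon_n^2
\]
tends to one in $P_0$-probability.
\end{corollary}

\begin{proof}
Assumption (F) holds, and Proposition \ref{prop:approx} gives \eqref{eq:regular}. By \eqref{eq:range}, $\log(1/s_n)\asymp\log n$, so $e(s_n)\asymp N_n^{-\beta/d}$. Equation \eqref{eq:balance} becomes $N_n\kappa(n/N_n)\asymp nN_n^{-2\beta/d}$, whence $e(s_n)\asymp\epsilon_n$ and $M_n\asymp n\epsilon_n^2$. Apply Theorems \ref{th:growth} and \ref{th:post}. For the lower bound in $L^1$, a mixture with $\sigma\ge cs_n$ is also a mixture with bandwidth $cs_n$, so Proposition \ref{prop:approx} applies to it.
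\end{proof}

\begin{remark}
The upper bounds in Corollary \ref{cor:holder} hold without \eqref{eq:exact}. Define $N_n$ by $V(N_n)=nN_n^{-2\beta/d}$ and put $M_n=V(N_n)$. Then \eqref{eq:range} holds and $n\Delta(s_n)\le CM_n$. The proofs of the upper bounds use \eqref{eq:balance} and the Fourier condition in (F) only through these two facts. In particular, the geometric and negative binomial mixtures contract at rate $(\log n/n)^{\beta/(2\beta+d)}$ at every density \eqref{eq:holder}, without knowledge of $\beta$.
\end{remark}

\begin{remark}
No law of the weights removes this logarithm from the predictive risk. Assume \eqref{eq:holder} and \eqref{eq:exact}, and fix any species sampling mixture. Its expected regret is finite for each $n$, since the marginal density is bounded below on $B^n$. Theorem \ref{th:lower} and the chain rule then give $\E_0\KL(f_0,\bar f_n)\ge c(\log n/n)^{2\beta/(2\beta+d)}$ for infinitely many $n$.
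\end{remark}

\begin{example}
Let $f_0$ be uniform on $[0,1]$, which satisfies (F). Taking $G=P_0$ gives $\Delta(s)\le Cs$. By Lemma \ref{lem:proj}(ii), the derivative of $f_s^*$ is at most $C/s$ in absolute value. So $|f_s^*-f_0|\ge1/4$ on an interval of length $cs$ next to the origin, and $\Delta(s)\ge d_H^2(f_0,f_s^*)\ge cs$. By Theorem \ref{th:post}, a geometric mixture fitted to uniform data has a posterior number of distinct values of exact order $n^{1/2}(\log n)^{3/4}$.
\end{example}

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:proj}}

Projecting $G$ on the ball $B$ does not decrease $f_{G,s}$ at any point of $B$. The probability measures on $B$ form a weakly compact set, on which $\KL(f_0,f_{G,s})$ is jointly continuous in $(G,s)$. So the infimum is attained and $\Delta$ is continuous. It is positive because $f_s^*>0$ everywhere. It is nondecreasing because a mixture with bandwidth $\sigma\ge s$ is also a mixture with bandwidth $s$.

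For every $G$ and $\omega$,
\begin{equation}\label{eq:fourier}
 \|f_{G,s}-f_0\|_1\ge|\hat f_0(\omega)|-\e^{-s^2|\omega|^2/2}.
\end{equation}
Assumption (F) with $r=s^{-2}$ and Pinsker's inequality give $\Delta(s)\ge s^C$. For the upper bound, let $G=(1-s^\gamma)P_0+s^\gamma U$, with $U$ uniform on $\{|y|\le r_0+1\}$. Then $\|f_{G,s}-f_0\|_1\le Cs^\gamma$ and $f_0/f_{G,s}\le Cs^{-\gamma}$. Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, we get $\Delta(s)\le Cs^\gamma\log(1/s)$. This proves (i).

Let $\nu(\dd y)=(f_0/f_s^*)(y)\dd y$. Differentiating the divergence along the segment from $G_s^*$ to $\delta_x$ gives
\begin{equation}\label{eq:firstorder}
 \phi_s*\nu(x)\le1\qquad\text{for all }x\in\R^d.
\end{equation}
The left side is continuous and has $G_s^*$-integral one, so equality holds on the support of $G_s^*$. By \eqref{eq:firstorder}, $\nu$ gives mass at most $Cs^d$ to each ball of radius $s$. Hence, for a constant $A$, the region $|y-x|>As$ contributes at most $1/2$ to $\phi_s*\nu(x)$. For $x$ in the support of $G_s^*$ there is therefore a point $y$ with $|y-x|\le As$ and $(f_0/f_s^*)(y)\ge1/2$. Thus
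\[
 2\|f_0\|_\infty\ge f_s^*(y)\ge cs^{-d}\,G_s^*\{z:|z-x|\le2s\},
\]
which proves (ii).

Let $\xi=\log(f_0/f_s^*)(Y_1)$. Then $\E_0\e^{-\xi}\le1$ and, for $s\le1$, $\E_0\e^\xi\le\|f_0\|_\infty\nu(B)\le C$. Considering $x\le4\log n$ and $x>4\log n$ separately shows that
\[
 x^2\le C(\e^{-x}-1+x)\log n+Cn^{-2}\e^x\qquad(x\in\R).
\]
So $\E_0\xi^2\le C\Delta(s)\log n+Cn^{-2}$, which gives (iii).

By \eqref{eq:firstorder}, $\E_0(f_{G,\sigma}/f_s^*)(Y_1)\le1$ for all $G$ and all $\sigma\ge s$. Hence $\e^{Z_n(s)}\int_{\{\sigma\ge s\}}L_n\dd\Pi$ has mean at most one, and it is at most $\e^{n\Delta(s)/4}$ with high probability. By (iii), $Z_n(s)\ge n\Delta(s)/2$ with high probability. This proves (iv). \hfill\qed

\subsection*{Proof of Lemma \ref{lem:test}}

With $\chi$ as in Section \ref{sec:geom}, define an even Schwartz function $D$ by
\[
 \hat D(\omega)=\hat\chi(\omega/\Omega)\,\e^{\sigma^2|\omega|^2/2}.
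\]
Then $\int D=1$ and $\phi_\sigma*D=\chi_\Omega$. Each derivative of $\omega\mapsto\hat D(\Omega\omega)$ is supported in $\{|\omega|\le2\}$ and is bounded by a constant times $\e^{3\sigma^2\Omega^2}$. Therefore
\begin{equation}\label{eq:D}
 \int|D(z)||z|^r\dd z\le C_r\,\Omega^{-r}\e^{3\sigma^2\Omega^2},\qquad r\ge0.
\end{equation}

Put $\Omega=c_1N^{1/d}$, with $c_1$ a small constant, and $\zeta=n^{-a/4}$. Let $\mathbb P_n$ be the empirical distribution, and let $E_n$ be the set of samples in $B^n$ with $\|\mathbb P_n-P_0\|_\Omega\le\zeta$. As $f_0$ is bounded and compactly supported,
\[
 \E_0\|\mathbb P_n-P_0\|_\Omega\le\E_0\|\chi_\Omega*(\mathbb P_n-P_0)\|_1
 \le n^{-1/2}\!\int(\chi_\Omega^2*f_0)^{1/2}\le C(\Omega^d/n)^{1/2}=o(\zeta).
\]
So $P_0(Y\in E_n)\to1$.

Let $f=f_{G,\sigma}$ with $\sigma\le s(N)$. If $\|f-f_0\|_\Omega>2\zeta$, there is an admissible $\psi$ with $\int\psi(f-f_0)>2\zeta$. On $E_n$ its empirical mean falls short of $\int\psi f$ by at least $\zeta$. By Hoeffding's inequality, $E_n$ has probability at most $\e^{-n\zeta^2/2}\le\e^{-n^{1-a}}$ under $f$.

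Suppose instead that $\|f-f_0\|_\Omega\le2\zeta$. For admissible $\psi$ we have $\chi_\Omega*\psi=\psi$, and hence
\[
 \int\psi\,\dd(G-P_0)=\int(D*\psi)(f-f_0)+\int\psi\,(D*f_0-f_0).
\]
The Fourier transform of $D*\psi$ is supported in $\{|\omega|\le\Omega\}$, and $\sigma\Omega\le c_1\sqrt{\log n}$. So \eqref{eq:D} and (F) give
\[
 \|G-P_0\|_\Omega\le Cn^{3c_1^2}(\zeta+\Omega^{-\gamma})\le n^{-c}
\]
if $c_1$ is small enough. Apply Lemma \ref{lem:anti} with $\eta=n^{-c}$ and $C_2=C_1c_1^{-d}$. \hfill\qed

\subsection*{Proof of Proposition \ref{prop:approx}}

Let $k=\lceil\beta\rceil$ and $\beta'=\min(\beta,1)$. Derivatives of $v^m$ of order $i\le k$ are bounded by $Cv^{m-i}$, and $v$ is Lipschitz. So the remainder in the Taylor expansion of $f_0(y+z)$ about $y$ to degree $k-1$ is at most $C|z|^\beta\{v(y)+|z|\}^{m-k}$. Likewise,
\begin{equation}\label{eq:increment}
 |f_0(y+z)-f_0(y)|\le C|z|^{\beta'}\{v(y)+|z|\}^{m-1}.
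\end{equation}

Put $\Omega=c_1\sqrt{\log(1/\sigma)}/\sigma$, with $c_1$ so small that $\e^{3\sigma^2\Omega^2}\le\Omega^{\beta'/2}$ for small $\sigma$. Let $\varepsilon=\Omega^{-\beta}\asymp e(\sigma)$. All moments of $\chi$ of positive order vanish, and $m-k\ge\max(m/2,\beta)$. Hence
\begin{equation}\label{eq:lowpass}
 |\chi_\Omega*f_0-f_0|\le C\varepsilon(v+1/\Omega)^{m-k}\le C\varepsilon(\sqrt{f_0}+\varepsilon).
\end{equation}
By \eqref{eq:D}, \eqref{eq:increment} and Young's inequality for products,
\[
 |D*f_0-f_0|\le C\Omega^{-\beta'/2}(v+1/\Omega)^{m-1}
 \le f_0+C\Omega^{-m\beta'/2}\le f_0+C\varepsilon^2 .
\]
Thus $g=D*f_0+C'\varepsilon^2$ is bounded and nonnegative if $C'$ is large.

Let $B_i=\{|y|\le r_0+i\}$ and $F=\phi_\sigma*(g\Ind_{B_2})$. By \eqref{eq:D} and the decay of $\chi$, the integrals of $|D*f_0|$ and $|\chi_\Omega*f_0|$ outside $B_1$ are $O(\varepsilon^2)$. On $B_1$ we have $F=\chi_\Omega*f_0+C'\varepsilon^2+o(\varepsilon^2)$. It follows that $\int F\le1+C\varepsilon^2$ and $\int_{B_1}F\ge1-C\varepsilon^2$. By \eqref{eq:lowpass}, for large $C'$ we also have
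\[
 F\ge f_0/2+\varepsilon^2,\qquad(F-f_0)^2\le C\varepsilon^2F\qquad\text{on }B_1.
\]
The normalized function $F/\int F$ is a normal mixture with bandwidth $\sigma$. Using $\log x\le x-1$,
\[
 \Delta(\sigma)\le\log\int F+\int_{B_1}\frac{(f_0-F)^2}{F}+\int_{B_1}(f_0-F)\le C\varepsilon^2 .
\]

For the lower bounds, use \eqref{eq:fourier} and \eqref{eq:exact} with $r=A\sqrt{\log(1/\sigma)}/\sigma$, where $A^2>2\beta$. This gives $\|f_{G,\sigma}-f_0\|_1\ge cr^{-\beta}-\sigma^{A^2/2}\ge c'e(\sigma)$ for every $G$. Pinsker's inequality completes the proof. \hfill\qed

\end{document}
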